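# The Price of Integer Variables in Multiobjective Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the worst case, a list of points needs order $\varepsilon^{-(m-1)}$ entries to approximate the nondominated set of a problem with $m$ objectives to accuracy $\varepsilon$. For continuous convex problems, convex combinations halve this exponent. We study how much of the gain survives when $d$ variables are integer and have arbitrary ranges. We fix $m$ and $d$, scale the objectives to $[0,1]$ on the continuous relaxation, and measure the error uniformly.

We present a branching algorithm that returns a mixed integer linear model of accuracy $\varepsilon$ with the same $d$ integer variables. Up to logarithmic factors, it solves $\varepsilon^{-(m-1)+\gamma}$ continuous convex subproblems, where $\gamma=\frac13 2^{-d/(m-1)}$. Subproblems are assumed to be solved exactly, and only they are counted. For $d\ge m$, no encoding of the approximation can save more than $12\gamma$ in the exponent. For $d<m$, the exponent of the worst-case model size lies between $(m-1+d)/2-1$ and $(m-1+d)/2$. For $d=1$ it equals $(m-1)/2+1/4$.

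**Key Words:** Multiobjective Optimization, Mixed Integer Convex Programming, Oracle Complexity, Geometry of Numbers

**Mathematics subject classifications (MSC 2020):** 90C11, 90C29, 90C60, 52C07

## 1 Introduction

We consider multiobjective mixed integer convex problems

$$
\begin{array}{ll}
\min & (f_1(x),\dots,f_m(x))^T\\
\text{s.t.} & g(x)\le 0,\quad x\in B,\quad x_I\in\mathbb Z^d .
\end{array}\tag{MOMIC}
$$

Here $B\subseteq\mathbb R^n$ is a box, the components of $f$ and $g$ are continuous and convex, and $d=|I|\ge1$. We write $k=m-1\ge1$.

Each integer assignment contributes a convex problem, and the nondominated set consists of pieces of their images. De Santis, Eichfelder, Niebling and Rocktäschel [11] gave a branch-and-bound method that approximates this set to a prescribed additive accuracy. They observed that scalarization methods usually make no use of earlier subproblems, and they raised the question of how to choose subproblems so that effort is not wasted. Later methods work in the criterion space and treat integer assignments as separate patches [14]. The quality measures in use are compared in [20].

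The quantitative form of this question is how many subproblems are necessary. Two extreme cases are understood. Without convexity, a grid of order $\varepsilon^{-k}$ scalarizations suffices, and this order cannot be improved, cf. [19]. For continuous convex problems the order is $\varepsilon^{-k/2}$, as in the approximation of convex bodies [8, 13], and it is attained by the algorithm of Ararat, Ulus and Umer [2].

One might expect integer variables to remove this gain. With $k$ of them and linear objectives, one can place $\varepsilon^{-k}$ well separated nondominated points on a hyperplane. Every method that lists points or patches must then produce that many. Convex approximation sets [12] are smaller, but they describe only the convex hull of the image set. Results for a fixed number of integer variables cover linear problems [10, 17] and the information complexity of single-objective convex problems [5]. To the best of our knowledge, no bound below $\varepsilon^{-k}$ that is uniform in the ranges of the integer variables has been published for (MOMIC).

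We show that convexity always saves a power of $\varepsilon$, and we determine the saving in the exponent up to an absolute constant factor. Our approximations are *generators*: finite sets of points of the continuous relaxation, of which we use the convex combinations that satisfy the integrality constraints. Let $\alpha(k,d)$ be the infimum of all $\alpha$ such that all scaled instances have generators of accuracy $\varepsilon$ and size $O(\varepsilon^{-\alpha})$, with a constant independent of the instance. We prove

$$
\begin{aligned}
k-4\cdot2^{-d/k}\ &\le\ \alpha(k,d)\ \le\ k-\tfrac13\,2^{-d/k} &&\text{for } d>k,\\
\tfrac{k+d}2-1\ &\le\ \alpha(k,d)\ \le\ \min\{\tfrac{k+d}2,\ k-\tfrac16\} &&\text{for } d\le k,
\end{aligned}
$$

and $\alpha(k,1)=k/2+1/4$. Thus, for large $k$, the first $k$ integer variables cost about $1/2$ each in the exponent, although the very first costs only $1/4$. Beyond that, the remaining saving decays at the rate of a factor two per $k$ variables.

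The upper bound $k-\frac13 2^{-d/k}$ holds for all $d$ and is achieved by an algorithm that solves only continuous convex subproblems. The other upper bounds are existence results. None of them depends on $n$, on $B$, or on Lipschitz constants.

Several of our tools are classical. Branching along directions of small lattice width is due to Lenstra [17], and partitioning a parameter space according to such directions is due to Kannan [15]. Lemmas 3.1 and 3.2 are functional versions of coverings by Macbeath regions [1, 3, 18], and we prove the second with Caffarelli's centered sections [9]. Bárány and Larman [4] used cap coverings to count vertices of integer hulls, and Lemma 3.3 develops this idea. Our instances borrow the use of digits and a quadric from Behrend [6].

Section 2 fixes the model. Section 3 presents and analyzes the algorithm `MIXGEN`. Section 4 treats problems with few integer variables, Section 5 gives the lower bounds, and Section 6 lists what remains open.

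## 2 Definitions and Notations

Let $B^g=\{x\in B\mid g(x)\le0\}$, $B^{g,\mathbb Z}=\{x\in B^g\mid x_I\in\mathbb Z^d\}$ and $e=(1,\dots,1)^T$. We assume that $B^g\neq\emptyset$ and, after scaling, that
$$f(B^g)\subseteq[0,1]^m .$$
All constants, including those in $O(\cdot)$ and $\Omega(\cdot)$, depend only on $k$ and $d$. The notation $\tilde O(\cdot)$ also hides a constant power of $\log(2/\varepsilon)$. The letter $c$ denotes small positive constants.

For a finite set $X\subseteq B^g$, consider the multiobjective mixed integer linear problem

$$
\min\ \sum_{x\in X}\mu_xf(x)\quad\text{s.t.}\quad \mu\ge0,\quad \sum_{x\in X}\mu_x=1,\quad \sum_{x\in X}\mu_xx_I\in\mathbb Z^d. \tag{LIN$_X$}
$$

Let $\mathcal P$ and $\mathcal P_X$ be the upper images of (MOMIC) and (LIN$_X$), that is, their image sets plus $\mathbb R^m_+$. If $\mu$ is feasible, then $\sum\mu_xx\in B^{g,\mathbb Z}$, and its objective vector is at most $\sum\mu_xf(x)$. Hence $\mathcal P_X\subseteq\mathcal P$.

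**Definition 2.1** *The set $X$ is an $\varepsilon$-generator if $\mathcal P+\varepsilon e\subseteq\mathcal P_X$.*

In this case $\mathcal P_X$ and $\mathcal P_X-\varepsilon e$ bound the entire nondominated set from above and below, including its unsupported parts.

A *subproblem* has variables $(x,y,t)\in B^g\times\mathbb R^k\times\mathbb R$ and the constraint $f(x)\le(y,0)+te$. Its objective and any further constraints are explicit linear or convex quadratic functions of $(x_I,y,t)$. Solving it returns an optimal solution or reports infeasibility. We count subproblems, but not the computations performed on their results.

A compact set is *accessible* if it is a linear image of the feasible set of a subproblem. A convex function is *accessible* if one subproblem minimizes its sum with a given convex quadratic function over a given ellipsoid.

Let $Z=\{x_I\mid x\in B^g\}$, $Y=[-1,1]^k$, and

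$$\varphi(z,y)=\min\{t\mid f(x)\le(y,0)+te,\ x\in B^g,\ x_I=z\}.$$

This function is jointly convex with domain $Z\times\mathbb R^k$. It is 1-Lipschitz in $y$ for the maximum norm, and $0\le\varphi\le2$ on $Z\times Y$. Define $\varphi_X$ in the same way from the continuous relaxation of (LIN$_X$).

For the upper bounds we take $\varepsilon$ to be a power of $1/2$. A *target* is a pair $(z^*,y^*)$ such that $y^*\in Y\cap\varepsilon\mathbb Z^k$ and $z^*$ minimizes $\varphi(\cdot,y^*)$ over $Z\cap\mathbb Z^d$. The set $X$ *serves* it if $\varphi_X(z,y^*)\le\varphi(z^*,y^*)+3\varepsilon$ for some $z\in\mathbb Z^d$.

**Lemma 2.2** *A set that serves all targets is a $5\varepsilon$-generator.*

*Proof.* For $x\in B^{g,\mathbb Z}$ put $y_l=f_l(x)-f_m(x)$, $l\le k$. Then $y\in Y$ and $f(x)=(y,0)+f_m(x)e$. Choose a target with $\|y-y^*\|_\infty\le\varepsilon$. Lipschitz continuity gives a $z\in\mathbb Z^d$ with $\varphi_X(z,y)\le f_m(x)+5\varepsilon$. □

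We denote Euclidean unit balls by $U$. Ellipsoids may have any dimension, and $tD$ is the dilate of an ellipsoid $D$ about its center. A function is *$\delta$-flat* on a set if it differs there by at most $\delta$ from an affine function. The *width* of a set $C$ in direction $a$ is $\max_Ca^Tx-\min_Ca^Tx$. A *lattice plane* is an affine subspace spanned by integer points. We use four standard facts, always in dimension at most $d+k$.

**(F1) Flatness theorem** (see [16]). There is a constant $\omega$ with the following property. A nonempty compact convex subset of a lattice plane contains an integer point if its width exceeds $\omega$ in every nonzero direction of the dual lattice of that plane.

**(F2) Rounding** (cf. [7]). For a nonempty accessible set $C$, $O(1)$ subproblems yield a simplex $\Delta$ with computed vertices and an ellipsoid $E$ with $E\subseteq\Delta\subseteq C\subseteq\rho E$, where $\rho\ge1$ is a constant.

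Indeed, given $v_0,\dots,v_{i-1}$, take an affine function that vanishes at these points but not on all of $C$, and let $v_i$ maximize its absolute value on $C$. Back substitution shows that the points of $C$ have bounded affine coordinates with respect to the $v_i$.

**(F3) Lattice points.** For a lattice $\mathbb L$ and a compact convex set $C$, put $N(C)=|(C-C)\cap\mathbb L|$. Every translate of $C$ contains at most $N(C)$ lattice points. By covering, dilating $C$ by a constant changes $N(C)$ by at most a constant factor. For full-dimensional $C$, Blichfeldt's theorem gives $N(C)\ge\operatorname{vol}C/\det\mathbb L$. The reverse inequality holds up to a constant if the lattice vectors in $C-C$ span the space, because a constant dilate of $C-C$ then contains a fundamental domain.

**(F4) Flat functions.** Let $\psi$ be convex on a convex set that is symmetric about $w$. If all second differences $\psi(w+v)+\psi(w-v)-2\psi(w)$ are at most $h$ there, then $\psi$ exceeds a tangent at $w$ by at most $h$. Consequently, if a sum of convex functions is $\delta$-flat on an ellipsoid, each summand is $2\delta$-flat on it.

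Moreover, a nonnegative function that is $O(\delta)$-flat on $4D$ and is $O(\delta)$ at one point of $D$ is $O(\delta)$ on $2D$. This holds because the values on $2D$ of an affine function that is nonnegative on $4D$ differ by at most a factor of three.

## 3 MIXGEN: A Branching Algorithm for (MOMIC)

The algorithm covers $Y$ by cells on which the continuous relaxation is nearly affine. On such a cell, the sets of nearly optimal vectors $z$ all have about the same shape. If they are wide in every lattice direction, the relaxation is accurate. Otherwise we branch on their thin directions.

At the first levels, branching creates a separate problem for each integer value. At the later levels, the branching variables become coordinates of the cells, so that one cell represents many integer assignments. The saving comes from switching between these two rules at the right level.

### 3.1 Computation of cells

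**Lemma 3.1** *Let $H:\mathbb R^b\to\mathbb R$ be strongly convex, let $h>0$, and put*
$$M(w)=\{v\mid H(w+v)+H(w-v)-2H(w)\le h\}.$$

*(a) If $w'\in w+\frac18M(w)$, then $\frac14M(w)\subseteq M(w')\subseteq4M(w)$.*

*(b) There is a constant $a>0$ such that every bounded set $T$ is covered by finitely many ellipsoids $D_w$ with centers $w\in T$ and the following properties. The sets $w+aM(w)$ are pairwise disjoint, $w+aM(w)\subseteq D_w$, and $4D_w\subseteq w+\frac18M(w)$. Every point lies in $O(1)$ of the sets $4D_w$.*

*Proof.* (a) By (F4), for $v,v'\in\frac12M(w)$ the second difference at $w+v$ along $v'$ is at most $2h$. It is convex in $v'$ and vanishes at $0$, so $\frac14M(w)\subseteq M(w+v)$. If $v\in\frac18M(w)$, then $-v\in\frac12M(w+v)$, and we may exchange the two points.

(b) Let $a=1/(544\sqrt b)$. Choose a maximal set of points $w\in T$ whose sets $w+aM(w)$ are disjoint. It is finite because $H$ is locally Lipschitz. If $w'+aM(w')$ meets $w+aM(w)$, then (a) gives $M(w')\subseteq16M(w)$. Hence the sets $w+17aM(w)$ cover $T$. Let $D_w$ be their Löwner ellipsoids. John's theorem gives $4D_w\subseteq w+\frac18M(w)$.

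If $v\in4D_w$, then $w\in v+\frac12M(v)$ by (a). The sets $w+\frac a4M(v)$ for these $w$ are disjoint, so comparing volumes bounds their number. □

**Lemma 3.2** *Let $D$ be a $b$-dimensional ellipsoid and let $\psi$ be convex and $O(\delta)$-flat on $2D$. For each $0<\sigma\le\delta$ there is a cover $\mathcal D_\sigma$ of $D$ by $O((\delta/\sigma)^{b/2})$ ellipsoids $D'$ such that:*

*(a) $4D'\subseteq2D$, the function $\psi$ is $\sigma$-flat on $4D'$, and every point lies in $O(1)$ of the sets $4D'$;*

*(b) each $D'$ lies in a translate of $\sqrt{\sigma/\delta}\,D$, and $\sum_{D'}\sigma^b/\operatorname{vol}D'=O(\delta^b/\operatorname{vol}D)$;*

*(c) if $D''\in\mathcal D_{\sigma/2}$ meets $D'\in\mathcal D_\sigma$, then $D''$ lies in a constant dilate of $D'$.*

*If $\psi$ is accessible, the cover and the affine approximations in (a) are computed with $O((\delta/\sigma)^{b/2})$ subproblems.*

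*Proof.* The case $b=0$ is trivial. Otherwise normalize $D=U$, subtract the affine function that interpolates $\psi$ on an inscribed regular simplex, and divide by $\delta$. Then $\psi$ is $O(1)$-Lipschitz on $\frac32U$. Put $h=\sigma/(4\delta)$.

*An explicit approximation.* For each $p$ in a $\sqrt h$-net of a ball of large constant radius, let $w_p$ minimize $\psi(w)+\|w\|^2-p^Tw$ on $\frac32U$. This takes $O(h^{-b/2})$ subproblems. The vector $\xi_p=p-2w_p$ is a subgradient at $w_p$ of the restriction of $\psi$ to $\frac32U$. Let $\tilde\psi$ be the maximum of the corresponding affine minorants.

For $w\in\frac32U$ and $\xi\in\partial\psi(w)$, choose $p$ within $\sqrt h$ of $\xi+2w$. Then
$$0\le\psi(w)-\tilde\psi(w)\le(\xi-\xi_p)^T(w-w_p)\le\tfrac18\|\xi+2w-p\|^2\le h .$$

*The cover.* Apply Lemma 3.1 to $H=\tilde\psi+\|\cdot\|^2$ and $T=U$. This needs no further subproblems. Since $M(w)\subseteq\sqrt h\,U$, we obtain (a) and the first part of (b).

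For (c), let $v\in D'\cap D''$, and let $E$ be the translate of $D''$ centered at $0$. As $v+E\subseteq2D''$, the second differences of $H$ at $v$ along $E$ are $O(h)$. So $E$ lies in a constant dilate of $M(v)$, and Lemma 3.1 gives (c).

It remains to prove
$$\sum_w h^b/\operatorname{vol}M(w)=O(1),\tag{1}$$
where $w$ runs over the centers. This is the second part of (b). It also bounds the number of cells, since each term is $\Omega(h^{b/2})$.

*Proof of (1).* Fix $w$ and put $\chi_p(v)=H(w)+h+p^T(v-w)-H(v)$. The function $p\mapsto\int\max\{\chi_p,0\}$ is differentiable and coercive. At a minimizer $p=p(w)$, the set $S=\{\chi_p\ge0\}$ therefore has centroid $w$.

The centroid satisfies $w-S\subseteq b(S-w)$. With $\chi_p(w)=h$ and concavity, this gives $\chi_p\le(b+1)h$. It also gives $w+(S-S)/(b+1)\subseteq S$, and hence $S-S\subseteq2(b+1)M(w)$.

Assign to $w$ the set of slopes $p(w)+\frac h2(S-S)^\circ$, where $\circ$ denotes the polar. By John's theorem its volume is $\Omega(h^b/\operatorname{vol}M(w))$. It suffices to show that these sets lie in a ball of constant radius and have bounded overlap.

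Let $p'$ belong to the set of $w$, and put $H'(v)=H(v)-H(w)-p'^T(v-w)$. Then $H'(w)=0$, $H'\ge h/2$ on $\partial S$, and $-(b+\frac12)h\le H'\le\frac32h$ on $S$. So $H'$ attains its minimum in $S$, which shows $\|p'\|=O(1)$. The set $S'=\{H'\le\min H'+(b+2)h\}$ depends only on $p'$, and convexity gives
$$S\subseteq S'\subseteq w+2(b+2)(S-w).$$
All centers $w$ whose sets contain $p'$ thus lie in $S'$ and have disjoint translates $w+c(S'-S')\subseteq w+aM(w)$. There are $O(1)$ of them. □

After branching, we will know that a function is flat on a convex set $C$, but it may be steep or infinite just outside. Lemma 3.2 applies only to ellipsoids whose doubles lie in $C$, while lattice points may concentrate on the boundary of $C$. The next lemma resolves this.

**Lemma 3.3** *Let $C$ be an accessible set of dimension at most $b$, where $b\ge1$. Let $\mathbb L$ be a lattice and $\Lambda\le1/\varepsilon$ a power of two. With $\tilde O(\Lambda^{(b-1)/2})$ subproblems one can cover $C\cap\mathbb L$ by*

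*(a) ellipsoids $E$ with $2E\subseteq C$, divided into classes $\lambda\in\{1,2,4,\dots,\Lambda\}$, where class $\lambda$ has $\tilde O(\lambda^{(b-1)/2})$ members and satisfies $\sum N(E)=\tilde O(N(C)/\lambda)$, and*

*(b) $\tilde O(N(C)/\Lambda)$ exceptional lattice points.*

*Proof.* We use induction on $\dim C$. The empty set needs no cover, and a single point is an ellipsoid of class 1. Otherwise, by (F2), choose coordinates on the affine hull of $C$ with $U\subseteq C\subseteq\rho U$. If the lattice points of $\rho U$ do not affinely span this space, intersect $C$ with their affine hull and apply induction. We may thus assume that $C$ and $\mathbb L$ both have dimension $b$.

*Boxes.* Choose $O(1)$ unit vectors $v$ such that every point of $C$ has, for one of them, the form $w+sv$ with $w\perp v$, $\|w\|\le\frac14$ and $s\le0$. We treat each $v$ separately. The function $\psi(w)=\min\{s\mid w+sv\in C\}$ is convex on $U\cap v^\perp$, with values in $[-\rho,0]$. Call $s-\psi(w)\in[0,\rho]$ the *height* of the point.

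For $\lambda=1,2,4,\dots,\Lambda$, apply Lemma 3.2 to $\psi$ on $\frac14U\cap v^\perp$ with $\delta=1$ and $\sigma=1/(8\lambda)$. A cell $D'$ with affine approximation $\ell$ defines a *box* of level $\lambda$,
$$R=\{w+sv\mid w\in D',\ |s-\ell(w)|\le2\rho/\lambda\}.$$
There are $O(\lambda^{(b-1)/2})$ such boxes, each of volume $O(\lambda^{-(b+1)/2})$. The box $R$ contains the points over $D'$ of height at most $\rho/\lambda$. Those among them of height at least $\rho/(2\lambda)$ lie in its *core*
$$R_0=\{w+sv\in R\mid s\le0,\ s-\ell(w)\ge3/(8\lambda)\}.$$

For small $c$, the points of $R_0+c(R-R)$ satisfy $\|w\|\le\frac12$ and $\psi(w)\le s\le\frac12$, so they belong to $C$. Hence the core is covered by $O(1)$ ellipsoids $E$ with $2E\subseteq C$ and $N(E)=O(N(R))$.

*Lattice points in boxes.* Call $R$ *thick* if the lattice vectors in $R-R$ span $\mathbb R^b$, and *thin* otherwise. Call it *admissible* if $\lambda=1$, or if its cell meets the cell of a thick box $\hat R$ of level $\lambda/2$. Every admissible box satisfies
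$$N(R)=O\big(\lambda^{-(b+1)/2}N(C)\big).\tag{2}$$

For $\lambda=1$ this follows from (F3), as $R$ has bounded diameter. For $\lambda>1$, Lemma 3.2(c) gives a translate of $cD'$ that is centered at a common point of the two cells and lies in the doubles of both. The two affine approximations differ by $O(1/\lambda)$ on this translate, and hence on $D'$. Thus $R-R$ lies in a constant dilate of $\hat R-\hat R$. Now (F3) gives $N(R)=O(\operatorname{vol}\hat R/\det\mathbb L)$ and $N(C)=\Omega(1/\det\mathbb L)$, which proves (2).

*The cover.* Process each admissible box $R$ as follows.

- If $R$ is thin, its lattice points span a proper affine subspace $A$. Apply induction to $C\cap R\cap A$ with $\Lambda/\lambda$ in place of $\Lambda$, and multiply the resulting classes by $\lambda$.
- If $R$ is thick, output the ellipsoids covering its core, with class $\lambda$. If also $\lambda=\Lambda$, declare all lattice points of $R$ exceptional.

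Consider a lattice point of $C$. Let $\bar\lambda\le\Lambda$ be the largest level such that its height is at most $\rho/\bar\lambda$. Choose a box containing it at each level up to $\bar\lambda$. If one of these is thin, the first thin one is admissible, and the point is covered by induction. Otherwise the last box is admissible and thick, and the point is exceptional or lies in its core.

Finally, by (2), the admissible boxes of level $\lambda$ satisfy $\sum N(R)=O(N(C)/\lambda)$. Their recursive calls therefore contribute $\tilde O((\lambda\lambda')^{(b-1)/2})$ ellipsoids to class $\lambda\lambda'$, with $\sum N(E)=\tilde O(N(C)/(\lambda\lambda'))$. They contribute $\tilde O(N(C)/\Lambda)$ exceptional points and $\tilde O(\Lambda^{(b-1)/2})$ subproblems. The thick boxes obey the same bounds. Summing over the levels completes the proof. □

### 3.2 Determining branching directions

Let $\Gamma\subseteq\mathbb Z^d$ be a primitive sublattice. We write the points of $(\mathbb R^d/\operatorname{span}\Gamma)\times\mathbb R^k$ as $w=(P,y)$, where $P$ is a translate of $\operatorname{span}\Gamma$. The *grid* in this space is $(\mathbb Z^d/\Gamma)\times\varepsilon\mathbb Z^k$, and from now on $N(\cdot)$ refers to it. Put
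$$G(P,y)=\min_{z\in P}\varphi(z,y),\qquad K(P,y,\delta)=\{z\in P\mid\varphi(z,y)\le G(P,y)+\delta\}.$$
The function $G$ is convex and accessible. By convexity, replacing $\delta$ by $t\delta$ with $t\ge1$ multiplies the widths of $K$ by at most $t$.

Fix the constants $A=9\rho$ and $W=3A\omega$. A set is *narrow* for $\Gamma$ if it has width at most $W$ in some nonzero direction of the dual lattice $\Gamma^*$.

To each target we attach lattices $\mathbb Z^d=\Gamma_0\supset\dots\supset\Gamma_r$, planes $P_\nu=z^*+\operatorname{span}\Gamma_\nu$ and scales $1=\delta_{-1}\ge\delta_0\ge\dots\ge\delta_r=\varepsilon$. Given $\Gamma_\nu$, proceed as follows.

1. If $\Gamma_\nu=\{0\}$ or $K(P_\nu,y^*,\varepsilon)$ is not narrow, set $r=\nu$ and $\delta_r=\varepsilon$, and stop.
2. Otherwise let $\delta_\nu$ be the largest power of $1/2$ in $[\varepsilon,\delta_{\nu-1}]$ for which $K(P_\nu,y^*,\delta_\nu)$ is narrow.
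3. Let $V(t)$ be the span of the vectors of $\Gamma_\nu^*$ in whose direction this set has width at most $t$. Choose $\tau_\nu\in\{0,\dots,d\}$ with $V(A^{2\tau_\nu}W)=V(A^{2\tau_\nu+2}W)$. Let $\Gamma_{\nu+1}\subset\Gamma_\nu$ be the annihilator of this nonzero space.

The index $\tau_\nu$ exists because the dimensions increase at most $d$ times. The *type* of the target is the list of the ranks $i_\nu$ of the lattices $\Gamma_\nu$, the scales $\delta_\nu$ and the indices $\tau_\nu$. There are $\tilde O(1)$ types.

**Lemma 3.4**

*(a) Every target satisfies $\varphi(z^*,y^*)\le G(P_\nu,y^*)+2\delta_\nu$ for $0\le\nu\le r$.*

*(b) If $G$ is $\delta$-flat on $2D$, then in every direction the widths of the sets $K(w,\delta)$, $w\in D$, agree up to a factor of $9$.*

*(c) Let $\nu<r$, let $G$ be $\delta_\nu$-flat on $2D$, and let $(P_\nu,y^*)\in D$. For every $w\in D$, the lattice $\Gamma_{\nu+1}$ is the annihilator of the vectors of $\Gamma_\nu^*$ in whose direction $K(w,\delta_\nu)$ has width at most $A^{2\tau_\nu+1}W$. This remains true if $K(w,\delta_\nu)$ is replaced by its simplex from (F2).*

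*Proof.* (a) If $\Gamma_\nu=\{0\}$ there is nothing to prove. If $\delta_\nu=\delta_{\nu-1}$, the claim follows from $P_\nu\subseteq P_{\nu-1}$ and induction, or for $\nu=0$ from $0\le\varphi\le2$. In the remaining cases $K(P_\nu,y^*,2\delta_\nu)$ is not narrow. By (F1) it contains an integer point, which is no better than $z^*$.

(b) For $w,w'\in D$ write $w=\frac13w'+\frac23w''$ with $w''\in2D$. Combining $K(w',\delta)$ with a minimizer over $w''$ shows that $K(w,3\delta)$ contains a translate of $\frac13K(w',\delta)$.

(c) By (b) and (F2), the widths in question differ from those of $K(P_\nu,y^*,\delta_\nu)$ by a factor of at most $A$. The span of the selected vectors therefore lies between $V(A^{2\tau_\nu}W)$ and $V(A^{2\tau_\nu+2}W)$. □

**Lemma 3.5** *Let $G$ be $\varepsilon$-flat on $2D$, in the space associated with $\Gamma$. Then $O(1)$ subproblems yield points that serve all targets with $\Gamma_r=\Gamma$ and $(P_r,y^*)\in D$.*

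*Proof.* Evaluate $G$ at the $O(1)$ vertices of a polytope between $\frac32D$ and $2D$. Compute the simplex $\Delta$ of $K(w_0,\varepsilon)$, where $w_0$ is the center of $D$. Let $X$ consist of the solutions $x$ found.

Write $(P_r,y^*)=\frac13w_0+\frac23w''$ with $w''\in\frac32D$. Taking convex combinations shows that $\varphi_X(\cdot,y^*)\le G(P_r,y^*)+3\varepsilon$ on a translate of $\frac13\Delta$ inside $P_r$. If $\Gamma=\{0\}$, this translate is $z^*$. Otherwise, by Lemma 3.4(b), its widths in all nonzero dual directions exceed $W/(3A)=\omega$. It then contains an integer point by (F1). □

### 3.3 The algorithm and its correctness

Let $\gamma=\frac132^{-d/k}$, and let $\Lambda$ be the largest power of two not exceeding $\varepsilon^{-\gamma}$. A *node* $(\nu,\Gamma,D,\lambda)$ consists of a level, a lattice, an ellipsoid and a class, such that $G$ is $O(\delta_{\nu-1})$-flat on $2D$.

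---

**Algorithm 1** `MIXGEN`

**INPUT:** (MOMIC), $\varepsilon>0$

**OUTPUT:** a finite set $X\subseteq B^g$

For each type, choose a switching rank $j\in\{i_0,\dots,i_r\}$ as in Lemma 3.8 below. Start with the node $(0,\mathbb Z^d,\sqrt k\,U,1)$ and process every node $(\nu,\Gamma,D,\lambda)$ as follows.

1. Apply Lemma 3.2 to $G$ on $D$ with $\sigma=\delta_\nu$. Discard the cells without grid points. Perform Steps 2–5 for each remaining cell $D'$, with its affine approximation $\ell$.
2. If $\nu=r$, add the points of Lemma 3.5 to $X$ and go to the next cell.
3. Compute $\Gamma'$ by the rule of Lemma 3.4(c), using the simplex at the center of $D'$. Discard $D'$ if the rank of $\Gamma'$ is not $i_{\nu+1}$. Otherwise let $C$ be the projection along $\operatorname{span}\Gamma'$ of
$$\{(z,y)\mid w=(z+\operatorname{span}\Gamma,\,y)\in D',\ \varphi(z,y)\le\ell(w)+3\delta_\nu\}.$$
4. If $i_\nu>j$, replace $C$ by its slices, defined below.
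5. Apply Lemma 3.3 with parameter $\Lambda/\lambda$ to $C$, or to each slice. An ellipsoid $E$ of class $\lambda'$ gives a *regular* node $(\nu+1,\Gamma',E,\lambda\lambda')$. An exceptional point at which $G$ is finite gives an *exceptional* node, whose ellipsoid is that point.

---

The function $G$ of $\Gamma'$ lies between $\ell-\delta_\nu$ and $\ell+3\delta_\nu$ on $C$. So the new nodes satisfy the flatness requirement.

To define the slices, choose $i_\nu-i_{\nu+1}$ independent vectors among the dual vectors selected in Step 3, and extend them to integer linear forms on $\mathbb Z^d$. Their values $\zeta$, together with $w$, are coordinates on $C$, and $\zeta$ is integral at grid points. By Lemma 3.4(b), the fibers of $C$ over $D'$ have diameter $O(1)$ in $\zeta$. They are also nonempty.

Let the affine map $J$ interpolate points of these fibers at the vertices of a largest simplex in $D'$. Its graph over the simplex lies in $C$. Contracting $C$ by a constant factor towards the center of this graph moves every point over the simplex. Hence there is a constant $C_0$ with
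$$\|\zeta-J(w)\|_\infty\le C_0\quad\text{on }C.\tag{3}$$
The *slices* are the sections of $C$ at those integer vectors $\zeta$ that satisfy (3) for some grid point $w\in D'$. They contain all grid points of $C$.

At an exceptional node, (3) leaves only $O(1)$ candidate grid points. There we replace Steps 4 and 5 by making each candidate at which $G$ is finite an exceptional node. An exceptional node and all its descendants thus cost $O(1)$ subproblems.

**Proposition 3.6** *For any choice of the switching ranks, the output of Algorithm 1 serves all targets.*

*Proof.* Consider the run for the type of a given target. We claim that at each level $\nu$ some node has $\Gamma=\Gamma_\nu$ and contains the grid point $(P_\nu,y^*)$. This holds at the root.

Given such a node, the point lies in a cell $D'$ that is kept in Step 1. For $\nu<r$, Lemma 3.4(c) gives $\Gamma'=\Gamma_{\nu+1}$, and Lemma 3.4(a) gives $(P_{\nu+1},y^*)\in C$. All grid points of $C$ are passed on to new nodes, which proves the claim. At level $r$, Lemma 3.5 applies. □

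### 3.4 The number of subproblems

Fix a type. Put $\sigma_i=\delta_\nu$ for $i_{\nu+1}<i\le i_\nu$, $\sigma_i=\varepsilon$ for $0\le i\le i_r$, and $\sigma_i=1$ for $i>d$. Write $\sigma_i=\varepsilon^{1-s_i}$, so that $0\le s_1\le s_2\le\dots\le1$. Define
$$S_j=s_1+\dots+s_j,\qquad \Psi(j)=S_{j+k}-2S_j-\big(k-1+\max\{j-i_r,0\}\big)\gamma .$$

**Lemma 3.7** *The run with switching rank $j$ solves $\tilde O(\varepsilon^{-k+\gamma}+\varepsilon^{-k+\Psi(j)/2})$ subproblems.*

*Proof.* *Slices.* Suppose that $i_\nu>j$, and write $\delta=\delta_\nu$. All earlier levels were sliced, so $D'$ lies in $\{P\}\times\mathbb R^k$ for a single plane $P$.

If $y,y'\in D'$ and $\|y-y'\|\le\delta$, a minimizer over $(P,y')$ belongs to $K(P,y,2\delta)$. It therefore lies in both fibers of $C$, and (3) gives $J(y)-J(y')=O(1)$. Let $J_0$ agree with the linear part of $J$ on the principal semi-axes of $D'$ of length at least $\delta$, and vanish on their orthogonal complement. Then $\|J_0\|=O(1/\delta)$, and $J(y)-J(y')=J_0(y-y')+O(1)$ on $D'$.

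For each slice $\zeta$, choose a grid point $y_\zeta\in D'$ satisfying (3). If $\|J_0v\|_\infty\le1$ on a set $T$, then a point of $y_\zeta+T$ determines $\zeta$ up to $O(1)$ choices. Hence
$$\text{the sets }y_\zeta+T\text{ have bounded overlap.}\tag{4}$$

*Exceptional nodes.* A cell $D'$ that contains a grid point has $\Omega(N(D'))$ grid points in $2D'$, by (F3). Lemma 3.2(a) therefore gives $\sum N(D')=O(N(D))$ in Step 1. By (3), $N(C)=O(N(D'))$.

For the slices, let $T$ be the set of vectors $v\in\frac12(D'-D')$ with $\|J_0v\|_\infty\le1$. The difference set of each slice lies in a constant dilate of $T$, and $y_\zeta+T\subseteq2D'$. By (4), the sum of $N$ over the slices is again $O(N(D'))$.

The root has $N(D)=O(\varepsilon^{-k})$. By induction and Lemma 3.3(a), the regular nodes of class $\lambda$ satisfy $\sum N(D)=\tilde O(\varepsilon^{-k}/\lambda)$. By Lemma 3.3(b) they create $\tilde O(\varepsilon^{-k}/\Lambda)$ exceptional points. This gives the first term of the bound.

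*Regular nodes before the switch.* To a node of level $\nu$ with $i_\nu\ge j$ we attach a symmetric convex body $\Theta\subseteq\mathbb R^k$ such that $D$ lies in a translate of $O(\sqrt{\delta_{\nu-1}})\,\Theta$. Call $\delta_{\nu-1}^{k/2}\operatorname{vol}\Theta$ its *weight*. At the root, $\Theta=U$.

For $i_\nu>j$, Step 1 produces $O((\delta_{\nu-1}/\delta_\nu)^{k/2})$ cells, each in a translate of $O(\sqrt{\delta_\nu})\,\Theta$. To the slices of a cell, and to their regular children, attach
$$\Theta'=\{v\in\Theta\mid\sqrt{\delta_\nu}\,\|J_0v\|_\infty\le1\}.$$
Each slice lies in a translate of $O(\sqrt{\delta_\nu})\,\Theta'$. By (4) with $T=\sqrt{\delta_\nu}\,\Theta'$, the cell has $O(\operatorname{vol}\Theta/\operatorname{vol}\Theta')$ slices. Steps 1–4 thus increase the total weight by at most a constant factor. By Lemma 3.3(a), the nodes of class $\lambda$ have total weight $\tilde O(\lambda^{(k-1)/2})$.

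At rank $j$, the body $\Theta$ is the intersection of $U$ with slabs $|a_i^Tv|\le1$, $j<i\le d$, where $\|a_i\|^2=O(1/\sigma_i)$. It contains the ellipsoid defined by the matrix $\mathrm{Id}+\sum a_ia_i^T$. By the Cauchy–Binet formula and Hadamard's inequality, the determinant of this matrix is $O(\prod_{i=j+1}^{j+k}\sigma_i^{-1})$. This bounds each weight from below. The number of regular nodes of rank $j$ and class $\lambda$ is therefore
$$\tilde O\Big(\lambda^{(k-1)/2}\,\sigma_{j+1}^{-k/2}\prod_{i=j+1}^{j+k}\sigma_i^{-1/2}\Big).\tag{5}$$
The same lower bound on the weights holds at the earlier levels, so (5) also bounds their nodes, cells and slices.

*Regular nodes after the switch.* At rank $i\le j$ the ellipsoids have dimension at most $k+j-i$. The executions of Step 1 together multiply the count by at most a constant times
$$\prod_{i=0}^{j}\Big(\frac{\sigma_{i+1}}{\sigma_i}\Big)^{(k+j-i)/2}=\Big(\frac{\sigma_{j+1}}{\varepsilon}\Big)^{k/2}\prod_{i=1}^j\Big(\frac{\sigma_i}{\varepsilon}\Big)^{1/2}.\tag{6}$$

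Throughout the run, Lemma 3.3 is applied in dimension at most $b=k+j-i_r$. Classes multiply along a path, so their total contribution to the count in class $\lambda$ is $\tilde O(\lambda^{(b-1)/2})$. One application in class $\lambda$ costs $\tilde O((\Lambda/\lambda)^{(b-1)/2})$ subproblems. Combining this with (5) and (6), the regular nodes cost
$$\tilde O\big(\Lambda^{(b-1)/2}\,\varepsilon^{-k+(S_{j+k}-2S_j)/2}\big)=\tilde O\big(\varepsilon^{-k+\Psi(j)/2}\big).\qquad\square$$

**Lemma 3.8** *For every type there is a $j\in\{i_0,\dots,i_r\}$ with $\Psi(j)\ge2\gamma$.*

*Proof.* Between consecutive ranks, $S_j$ is affine in $j$ and $S_{j+k}$ is convex, so $\Psi$ is convex. On $\{0,\dots,i_r\}$ we have $S_j=0$, so $\Psi$ is nondecreasing. The maximum of $\Psi$ on $\{0,\dots,d\}$ is thus attained at one of the ranks. If it is less than $2\gamma$, then
$$S_{j+k}<2S_j+(k+j+1)\gamma\qquad(0\le j\le d).\tag{7}$$

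For $T_j=S_j+(2k+j+1)\gamma$, this reads $T_{j+k}<2T_j$. Write $d=qk+\kappa$ with $0\le\kappa<k$. Then
$$T_{(q+1)k}<2^{q+1}(2k+1)\gamma\le2k\,2^{-\kappa/k}\le2k-\kappa .$$
On the other hand, (7) with $j=d$ gives $k<S_d+(k+d+1)\gamma$. Since $S_{(q+1)k}=S_d+k-\kappa$, we obtain $T_{(q+1)k}>2k-\kappa$, a contradiction. □

We sum over the $\tilde O(1)$ types, apply Proposition 3.6 and Lemma 2.2, and rescale $\varepsilon$ by a constant. This proves our main result.

**Theorem 3.9** *Let $m\ge2$ and $d\ge1$ be fixed, and let $\gamma=\frac132^{-d/(m-1)}$. For every instance of (MOMIC) with $f(B^g)\subseteq[0,1]^m$, an $\varepsilon$-generator can be computed with*
$$\tilde O\big(\varepsilon^{-(m-1)+\gamma}\big)$$
*continuous convex subproblems. Its size obeys the same bound. The hidden constants depend only on $m$ and $d$.*

## 4 Problems with Few Integer Variables

For small $d$ there are smaller generators. We bound their size by estimating both the volumes of the cells and the reciprocals of these volumes. A target *belongs* to a lattice plane $Q$ if $z^*\in Q\subseteq P_r$.

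**Proposition 4.1** *The targets that belong to at least one of $p$ given lattice planes can be served by $\tilde O(\sqrt p\,\varepsilon^{-k/2})$ points.*

*Proof.* Consider only these targets, and fix a type. Call $\pi=(P_0,\dots,P_r)$ the *flag* of a target. For each flag, apply Lemma 3.1 with $h=1$ to
$$H_\pi(y)=\|y\|^2+\sum_{\nu=0}^rG(P_\nu,y)/\delta_\nu$$
and to the set of points $y^*$ of the targets with this flag. For every resulting ellipsoid $D$, each $G(P_\nu,\cdot)$ is $\delta_\nu$-flat on $4D$.

By Lemma 3.5 it suffices to count these ellipsoids. By the Cauchy–Schwarz inequality, it suffices to prove
$$\sum_D\operatorname{vol}D=O(1)\qquad\text{and}\qquad\sum_D\varepsilon^k/\operatorname{vol}D=O(p),\tag{8}$$
where the sums run over all flags.

*The first sum.* The ellipsoids lie in a ball of constant radius, and those of one flag have bounded overlap. We show that a point $y$ lies in ellipsoids of only $O(1)$ flags.

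Let $y\in D$ and $\nu<r$. The function $G(P_{\nu+1},\cdot)-G(P_\nu,\cdot)$ is nonnegative and $2\delta_\nu$-flat on $4D$. By Lemma 3.4(a) it is at most $2\delta_\nu$ at the center. By (F4), the plane $P_{\nu+1}$ therefore meets $K(P_\nu,y,O(\delta_\nu))$.

By Lemma 3.4(c), $P_\nu$ and $y$ determine $\Gamma_{\nu+1}$, and this sublevel set has width $O(1)$ in the directions that define $\Gamma_{\nu+1}$. So there are $O(1)$ choices for $P_{\nu+1}$, given $P_\nu$ and $y$. Induction on $\nu$ proves the first bound in (8).

*The second sum.* Fix one of the planes $Q$. We build an auxiliary tree with root $(\mathbb R^d,\sqrt k\,U)$. At a node $(P,E)$ of level $\nu$, both $G(P,\cdot)$ and $G(Q,\cdot)$ will be $O(\delta_{\nu-1})$-flat on $2E$.

Apply Lemma 3.2 to their sum with $\sigma=\delta_\nu/2$. Keep a cell $E'$ if it contains the point $y^*$ of a target that belongs to $Q$ and whose planes $P_0,\dots,P_\nu$ are those on the path to this node. By (F4) and Lemma 3.4(a), both functions are $\delta_\nu$-flat on $4E'$ and differ by $O(\delta_\nu)$ on $2E'$.

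If $\nu<r$, Lemma 3.4(c) shows that all such targets in $E'$ have the same plane $P'=Q+\operatorname{span}\Gamma_{\nu+1}$. Since $G(P,\cdot)\le G(P',\cdot)\le G(Q,\cdot)$, the function $G(P',\cdot)$ is $O(\delta_\nu)$-flat on $2E'$. We continue with the node $(P',E')$.

By repeated use of Lemma 3.2(b), the cells $E$ kept at level $r$ satisfy $\sum\varepsilon^k/\operatorname{vol}E=O(1)$. Every target belonging to $Q$ lies in such a cell whose path is its flag $\pi$.

The doubles of the cells along a path are nested, so $H_\pi$ is $O(1)$-flat on $2E$. For every $y\in E$, the set $M(y)$ of $H_\pi$ thus contains $c(E-E)$. By the disjointness in Lemma 3.1(b), $E$ contains the centers of only $O(1)$ ellipsoids $D$ of flag $\pi$, and each has volume $\Omega(\operatorname{vol}E)$. Summing over $E$ and $Q$ proves the second bound in (8). □

**Theorem 4.2** *Let $k$ and $d$ be fixed. Every instance with $f(B^g)\subseteq[0,1]^m$ has an $\varepsilon$-generator of size $\tilde O(\varepsilon^{-(k+d)/2})$. If $d=1$, it has one of size $\tilde O(\varepsilon^{-k/2-1/4})$.*

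*Proof.* Put $W'=6A^{2d}W/\varepsilon$ and start with the plane $\mathbb R^d$. Whenever $Z\cap Q$ has width at most $W'$ in a nonzero dual direction of a plane $Q$, replace $Q$ by its $O(1/\varepsilon)$ lattice hyperplanes with this normal that meet $Z$. We end with $O(\varepsilon^{-d})$ planes that cover $Z\cap\mathbb Z^d$.

Let $z^*$ lie in the final plane $Q$. Suppose that $Q\subseteq P_\nu$ with $\nu<r$. By convexity and Lemma 3.4(a),
$$z^*+\tfrac\varepsilon2\big((Z\cap Q)-z^*\big)\subseteq K(P_\nu,y^*,3\delta_\nu).$$
So $Z\cap Q$ has width at most $W'$ in the directions that span $V(A^{2\tau_\nu}W)$. As $Q$ is final, these linear forms are constant on $Q$, and $Q\subseteq P_{\nu+1}$. Hence the target belongs to $Q$. Proposition 4.1 and Lemma 2.2 give the first claim.

Now let $d=1$. Targets with $r=0$ belong to the plane $\mathbb R$. By the argument just given, these are all targets if the interval $Z$ is longer than $W'$. Targets with $z^*$ within $\varepsilon^{-1/2}$ of an endpoint of $Z$ belong to $O(\varepsilon^{-1/2})$ single points. Proposition 4.1 handles both groups.

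For the remaining targets, divide $Z$ dyadically according to the distance from its endpoints. This covers them by $\tilde O(1)$ ellipsoids $D\subseteq\mathbb R^{1+k}$ with $2D\subseteq Z\times O(1)U$ and $\operatorname{vol}D=\Omega(\varepsilon^{-1/2})$.

Fix such a $D$ and a type with $r=1$. Apply Lemma 3.2 to $\varphi(z,y)+G(\mathbb R,y)$ with $\delta=1$ and $\sigma=\varepsilon/2$, and keep the cells $D'$ that contain a target of this type. By (F4), $\varphi$ is $\varepsilon$-flat on $4D'$, the function $G(\mathbb R,\cdot)$ is $\varepsilon$-flat on the projection of $4D'$, and $\varphi-G=O(\delta_0)$ on $D'$.

Every nonempty section of a kept cell at a point $y$ thus lies in $K(\mathbb R,y,O(\delta_0))$. By Lemma 3.4(b), this interval has length $O(1)$. Bounded overlap gives $\sum\operatorname{vol}D'=O(1)$, and Lemma 3.2(b) gives $\sum\varepsilon^{k+1}/\operatorname{vol}D'=O(\varepsilon^{1/2})$. By the Cauchy–Schwarz inequality, $O(\varepsilon^{-k/2-1/4})$ cells are kept. Lemma 3.5 completes the proof. □

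## 5 Worst-Case Instances

### 5.1 A scalable family

Let $L$ be a large integer and $\Lambda$ a positive integer. For each $l$ in a subset of $\{1,\dots,k\}$, take weights $R_{l,0},R_{l,1},\dots$ with $R_{l,i+1}=\Lambda R_{l,i}^2$ and $\Lambda R_{l,0}\ge4$. To each weight corresponds a variable, called a *digit*,
$$0\le u_{l,i}\le\big\lfloor\min\{\Lambda R_{l,i}/4,\ L/R_{l,i}\}\big\rfloor .$$
Digits with $i\ge1$ are always integer. With one more variable $v$, the objectives and the constraint are
$$f_l=\sum_iR_{l,i}u_{l,i},\qquad f_m=\frac v\Lambda-3\sum_lf_l,\qquad\|u\|^2\le v.\tag{9}$$
Sums over $l$ run over the chosen subset. We bound $v$ by a sufficiently large constant times $\Lambda L$. All objectives then have range $O(L)$.

For an integer digit vector $a$, let $x^a$ be the point with $u=a$ and $v=\|a\|^2$. Call $a$ *marked* if $x^a$ is feasible.

**Instance 5.1** ($d>k$). *Let $q=\lfloor(d-1)/k\rfloor$ and $L=\Lambda^{2^q-1}$. Each $l\le k$ has $q$ integer digits, with $R_{l,i}=\Lambda^{2^i-1}$ for $0\le i<q$. Substitute $v=\Lambda z_0+\kappa$, where $z_0$ is an integer variable and $\kappa$ is the most frequent residue of $\|a\|^2$ modulo $\Lambda$.*

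There are $qk+1\le d$ integer variables and $\Omega(L^k/\Lambda)=\Omega(L^{k-1/(2^q-1)})$ marked vectors. Since $q\ge1$ and $q\ge d/k-1$, we have $1/(2^q-1)\le4\cdot2^{-d/k}$.

**Instance 5.2** ($d\le k$). *Let $\Lambda=L$. Each $l<d$ has one integer digit of weight $1$. Each $l$ with $d\le l<k$ has one continuous digit of weight $\sqrt L$. Substitute $v=\Lambda z_0+\xi$, where $z_0$ is integer. The continuous variable $\xi$ ranges over the half of $[0,\Lambda]$ that contains the residue of $\|a\|^2$ for more vectors $a$. Put $f_k=\xi$.*

There are $d$ integer variables and $\Omega(L^{d-1+(k-d)/2})$ marked vectors.

**Instance 5.3** ($d=1$). *Let $\Lambda=1$ and let $v$ be continuous. The index $l=1$ has a continuous digit of weight $L^{1/4}$ and an integer digit of weight $L^{1/2}$. Each $l$ with $2\le l\le k$ has one continuous digit of weight $L^{1/2}$.*

There are $\Omega(L^{k/2+1/4})$ marked vectors.

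Define the affine function $h_a=v-2a^Tu+\|a\|^2$ and the *cap* $\{x\in B^g\mid h_a(x)<\frac14\}$. On $B^g$ we have $h_a\ge\|u-a\|^2$, so different caps are disjoint.

**Lemma 5.4** *There is a constant $\eta>0$ such that, in all three instances, for every marked $a$, every $x\in B^{g,\mathbb Z}$ with $f(x)\le f(x^a)+\eta e$ lies in the cap of $a$.*

*Proof.* Write $\Delta$ for differences between $x$ and $x^a$. Fix $l$, and let $i$ be the largest index at which its digits differ. If $i\ge1$, then $|\Delta u_{l,i}|\ge1$. The lower digits satisfy
$$\sum_{i'<i}R_{l,i'}|\Delta u_{l,i'}|\le\tfrac14(R_{l,1}+\dots+R_{l,i})\le\tfrac12R_{l,i}.$$
In all cases it follows that $\sum_iR_{l,i}|\Delta u_{l,i}|\le3|\Delta f_l|$. The bounds on the digits then give
$$|2a^T\Delta u|/\Lambda\le\tfrac32\sum_l|\Delta f_l| .$$

We have $\Delta v=h_a(x)+2a^T\Delta u$. Also, $\Delta f_l\le\eta$ implies $-\Delta f_l\ge|\Delta f_l|-2\eta$. Inserting these relations into $\Delta f_m\le\eta$ yields
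$$h_a(x)/\Lambda+\tfrac32\sum_l|\Delta f_l|\le7k\eta.\tag{10}$$
For small $\eta$, all integer digits of $x$ therefore agree with those of $a$.

In Instance 5.3 the claim follows directly from (10). In Instance 5.1 we have $u=a$, so $h_a(x)/\Lambda=\Delta z_0$ is a nonnegative integer. By (10) it is zero.

In Instance 5.2 only continuous digits can differ, so $|2a^T\Delta u|\le2\sum_l|\Delta f_l|=O(\eta)$. By (10), $|\Delta v|<\Lambda/2$ for small $\eta$. As $|\Delta\xi|\le\Lambda/2$, this forces $\Delta z_0=0$. Then $\Delta v=\Delta f_k\le\eta$, and $h_a(x)=O(\eta)$. □

### 5.2 Lower bounds

**Theorem 5.5** *Fix $k,d\ge1$. Let $\beta=k-4\cdot2^{-d/k}$ if $d>k$, and $\beta=(k+d)/2-1$ if $d\le k$. In either case one may also take $\beta=k/2+1/4$. For all small $\varepsilon$ there is an instance with linear objectives, one convex quadratic constraint and $f(B^g)\subseteq[0,1]^m$ such that the following hold.*

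*(a) Every $\varepsilon$-generator has $\Omega(\varepsilon^{-\beta})$ points.*

*(b) Consider the instances obtained from it by adding linear constraints. Any encoding of their upper images up to Hausdorff distance $\varepsilon$ in the maximum norm needs $\Omega(\varepsilon^{-\beta})$ bits in the worst case.*

*(c) Suppose a deterministic algorithm achieves this accuracy on all these instances. Suppose also that it learns about the constraints only through optimal solutions, or infeasibility, of single-objective problems over $B^g$ or $B^{g,\mathbb Z}$ with side constraints of its choice. Then it solves $\Omega(\varepsilon^{-\beta})$ such problems in the worst case.*

*Proof.* Take the appropriate instance, adding fixed integer variables if necessary. Shift the objectives and divide them by a constant times $L$, so that they lie in $[0,1]$. Choose $L$ of order $1/\varepsilon$ such that the scaled value of $\eta$ exceeds $2\varepsilon$. There are then $\Omega(\varepsilon^{-\beta})$ marked vectors.

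(a) If $X$ misses the cap of a marked vector $a$, then so does its convex hull, as $h_a$ is affine. By Lemma 5.4, $f(x^a)+\varepsilon e\notin\mathcal P_X$. So a generator meets each of these disjoint caps.

(b) For any set of marked vectors $a$, add the constraints $h_a\ge\frac14$. The other marked points stay feasible. By Lemma 5.4, different sets give upper images at distance greater than $2\varepsilon$, and these need different encodings.

(c) Run the algorithm on the instance without added constraints. If no returned solution lies in the cap of a marked vector $a$, then all answers remain valid after $h_a\ge\frac14$ is added. By the proof of (b), the output cannot be correct for both instances. □

Theorems 3.9, 4.2 and 5.5(a) give the bounds on $\alpha(k,d)$ stated in Section 1.

## 6 Conclusions

For any fixed numbers of objectives and integer variables, the nondominated set of a scaled instance of (MOMIC) can be approximated uniformly with polynomially fewer convex subproblems than a grid requires. For the size of the resulting model, the best saving in the exponent has order $m-d$ when $d<m$ and order $2^{-d/(m-1)}$ when $d\ge m$, with absolute constants. In the second range our algorithm attains this order. The gain comes from sharing information between integer assignments. It requires the implicit output (LIN$_X$), since an explicit list of points or patches can have order $\varepsilon^{-(m-1)}$ entries.

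We have not determined the exact exponent for $d\ge2$, and we have not shown that the generators of Theorem 4.2 can be found with a matching number of subproblems. Our constants grow quickly with $m$ and $d$, and we count neither the auxiliary computations nor the effect of inexact solutions. A practical implementation would have to address these points.
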